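\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathtt{Regret}}
\newcommand{\CCV}{\mathtt{CCV}}
\newcommand{\Vio}{\mathtt{V}}
\newcommand{\SLICE}{\texttt{SLICE}}
\newcommand{\BAGEL}{\texttt{BAGEL}}
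\DeclareMathOperator{\aff}{aff}

\title{SLICE: A One-Potential Proof for Adversarially Constrained\\ Online Convex Optimization with a Separation Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lu, Pedramfar, Wang and Aggarwal showed that in adversarial Constrained Online Convex Optimization (COCO), $\widetilde{\cO}((D/r)^2T^{2\beta})$ calls to a Separation Oracle (SO) suffice for $\cO(T^{1-\beta})$ regret and $\cO(T^{1-\beta}\log T)$ cumulative constraint violation (CCV), for every $\beta\in[0,1/2]$. Their proof uses a Lyapunov surrogate, an adaptive-gradient regret bound, an infeasible-projection subroutine and a separate count of queries. We derive all three bounds from one telescoping sum. Our algorithm, \SLICE, responds to a separating hyperplane and to a violated constraint with the same two-line update. It meets their explicit regret bound and their query bound, and it lowers the factor $\log T$ in the violation to $\sqrt{\log T}$. We also give a short, self-contained proof of their theorem for their own algorithm, \BAGEL.
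\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner commits to an action before it learns the cost of that action. Constrained Online Convex Optimization (COCO) withholds the constraints as well, as happens when a budget or a safety limit is announced only after the decision. This paper gives a simpler proof of the main theorem of \citet{lu2025bagel}, which concerns a learner that cannot project onto its action set.

\paragraph{Problem Setup and Metrics.}
Fix a convex set $\K\subseteq\mathbb{R}^d$ and a horizon $T\ge2$. In round $t$ the learner plays $\x_t\in\K$. An adversary then discloses a convex cost $f_t$ and convex constraints $g_{t,1},\dots,g_{t,k}$. Writing $\K^\star$ for the points of $\K$ at which every $g_{t,i}$ is nonpositive, the two performance measures are
\[
\Reg(T)=\sum_{t=1}^T f_t(\x_t)-\min_{\x^\star\in\K^\star}\sum_{t=1}^T f_t(\x^\star),
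\qquad
\CCV(T)=\max_{i\in[k]}\sum_{t=1}^T\bigl(g_{t,i}(\x_t)\bigr)^+ .
\]

\paragraph{Access Oracles.}
A Projection Oracle (PO) returns the nearest point of $\K$, and a Linear Optimization Oracle (LOO) minimizes a linear function over $\K$. Our learner has only a Separation Oracle (SO). The SO \emph{accepts} a point of $\K$, and it \emph{rejects} any other point by returning a separating hyperplane. The number of SO calls is the third quantity to be bounded. Our bound depends on the diameter $D$ of $\K$ and on the radius $r$ of a known ball inside $\K$.

\paragraph{Research Landscape.}
\citet[Theorem~2]{lu2025bagel} proved that their algorithm \BAGEL\ has $\cO(T^{1-\beta})$ regret and $\cO(T^{1-\beta}\log T)$ CCV with $\widetilde{\cO}((D/r)^2T^{2\beta})$ SO calls. The proof has four layers. A Lyapunov argument reduces COCO to OCO on surrogate costs. The surrogate gradients can be large, so an adaptive-gradient regret bound is needed. Each gradient step is followed by an infeasible projection, whose guarantee is imported from earlier work. Finally, the SO calls are counted with another potential, the squared distance to a shrunk copy of $\K$. We know of no shorter proof of this tradeoff, and so we ask:
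\begin{quote}
\emph{Can regret, violation and the number of SO calls all be read off from one inequality?}
\end{quote}
They can. A rejected query and a violated constraint each supply a \emph{cut}, that is, a direction in which the current point lies beyond the comparator by a known margin. Given a cut of margin $2v$, we step back by $v$ and multiply the learning rate for the costs by $e^{-v^2/4}$. The usual gradient-descent computation then bounds the regret, and the same inequality shows that $\sum v^2=\cO(\log T)$. This sum controls both the violation and the number of rejections.

\paragraph{Contributions.}
We call the resulting method \SLICE\ (\underline{S}ingle-\underline{L}oop \underline{I}teration with \underline{C}uts and \underline{E}xponential decay).
\begin{enumerate}[leftmargin=*,itemsep=2pt,parsep=0pt]
\item \textbf{The full tradeoff from one potential.}
Theorem~\ref{thm:main} gives the three bounds of \citet{lu2025bagel} under the same assumptions, for the same range of $\beta$, and with no dependence on $d$. The proof needs no surrogate cost, adaptive-gradient bound, projection subroutine or second potential. It also improves the CCV to $\cO(T^{1-\beta}\sqrt{\log T})$.

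\item \textbf{A short proof for \BAGEL\ itself.}
The simplification above comes from changing the algorithm. Since the original theorem names \BAGEL, we also prove it for that algorithm, with its parameters and constants (Theorem~\ref{thm:bagel}). The regret and violation follow the known route there. The new step is the query count, which follows from the one-step inequality already used for the regret, applied to a different comparator.
\end{enumerate}

\paragraph{Paper Outlook.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:base} presents the update and its inequality, and Section~\ref{sec:coco} applies them to COCO. Appendices~\ref{apx:base} and~\ref{apx:main} complete the proof of the tradeoff. Appendix~\ref{apx:bagel} treats \BAGEL\ and is independent of them. No proof relies on a cited result.

\section{Literature Review}\label{sec:related}

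\paragraph{Projection-based Algorithms for Adversarial COCO.}
\citet{sinha2024optimal} obtained $\cO(\sqrt T)$ regret and $\cO(\sqrt T\log T)$ CCV by running adaptive gradient descent \citep{duchi2011adaptive} on an exponentially weighted surrogate. We borrow their closing step: bound the regret plus an exponential, and then use the trivial lower bound on the regret. \citet{yu2026slater} and \citet{aggarwal2026noisy} extended the surrogate method to stochastic and to noisy constraints. The latter bounds a signed violation by $\cO(\sqrt{T\log T})$. Applied with exact feedback to the positive parts of the constraints, this bounds the CCV, so our rate at $\beta=1/2$ is already available with a PO. \citet{sarkar2026geometric} remove the logarithm by projecting onto the intersection of all past constraints, with a constant that depends on $d$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
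\toprule
Reference & Regret & CCV & Oracle & Total calls\\
\midrule
\citet{sinha2024optimal} & $\cO(\sqrt T)$ & $\cO(\sqrt T\log T)$ & PO & $\cO(T)$\\
\citet{aggarwal2026noisy} & $\cO(\sqrt T)$ & $\cO(\sqrt{T\log T})$ & PO & $\cO(T)$\\
\citet{wang2025revisiting} & $\cO(T^{3/4})$ & $\cO(T^{3/4}\log T)$ & LOO & $\cO(T)$\\
\citet{lu2025bagel} & $\cO(T^{1-\beta})$ & $\cO(T^{1-\beta}\log T)$ & SO & $\cO(T^{2\beta}\log T)$\\
\midrule
This paper (Theorem~\ref{thm:main}) & $\cO(T^{1-\beta})$ & $\cO(T^{1-\beta}\sqrt{\log T})$ & SO & $\cO(T^{2\beta}\log T)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for convex costs, with $\beta\in[0,1/2]$. Both SO rows omit a factor $(D/r)^2$ in the last column.}
\end{table}

\paragraph{Projection-free Algorithms for OCO and COCO.}
\citet{garber2022new} replaced the projection in online gradient descent \citep{zinkevich2003online} by a loop of SO steps. Lemma~\ref{lem:margin} below, that a rejected point is separated from a shrunk comparator by a fixed margin, is their observation. \BAGEL, the closest work to ours, places a variant of that loop \citep{pedramfar2024linearizable} inside the method of \citet{sinha2024optimal}. From \BAGEL\ we keep the blocking of rounds and the choice of parameters. For COCO with an LOO, see \citet{garber2024projection} and \citet{wang2025revisiting}.

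\paragraph{Feasibility Steps.}
Stepping in proportion to a violation goes back to \citet{agmon1954relaxation}, \citet{motzkin1954relaxation} and \citet{polyak1969minimization}. Counting such steps by their squared margins is the perceptron argument \citep{novikoff1962convergence}. For a fixed constraint, \citet{hutchinson2025polyak} combine Polyak steps with online gradient descent, and \citet{zhang2026polyak} keeps their squared lengths as a negative term in the regret. Cumulative squared violation was studied by \citet{yuan2018cumulative}. \citet{titov2018mirror} interleave cost steps and feasibility steps in one loop, and they note that negative regret obstructs the count of feasibility steps. What we add to these ideas is a learning rate that decays exponentially in the sum of squared margins. It keeps that sum logarithmic even when the regret is very negative.

\section{Preliminaries}\label{sec:prelim}

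\paragraph{Notation and constraint aggregation.}
Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. Put $g_t=\max_i g_{t,i}$, and take as its subgradient that of a maximizing $g_{t,i}$. We bound $\Vio(T)=\sum_t(g_t(\x_t))^+$, which is at least $\CCV(T)$.

\paragraph{Assumptions.}
The model is that of \citet{lu2025bagel}. We exclude the trivial case in which $\K$ is a single point.

\begin{assumption}[Action set]\label{asm:set}
The set $\K$ is closed and convex, and its diameter is at most $D$. The learner knows $\bc\in\K$ and $r>0$ such that $\K$ contains every point of $\aff(\K)$ within distance $r$ of $\bc$, and it can project onto the linear space $\aff(\K)-\bc$. On a query $\y\notin\K$, the SO returns $\bq$ with $\ip{\bq}{\y-\x}>0$ for all $\x\in\K$.
\end{assumption}

\begin{assumption}[Functions]\label{asm:fun}
All $f_t$ and $g_{t,i}$ are convex and $M_1$-Lipschitz on $\K$. After playing $\x_t$, the learner sees $g_t(\x_t)$ and subgradients $\nabla f_t(\x_t)$ and $\nabla g_t(\x_t)$ of norm at most $M_1$.
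\end{assumption}

\begin{assumption}[Common feasibility]\label{asm:feas}
The adversary may be adaptive, but some point of $\K$ satisfies all the constraints it reveals.
\end{assumption}

\paragraph{Normalization.}
We project all subgradients and SO outputs onto $\aff(\K)-\bc$. This increases no norm and preserves inner products with differences of points of $\aff(\K)$. We may therefore treat $\aff(\K)$ as the ambient space. A projected SO output still separates strictly, so it is nonzero, and we scale it to unit length.

Next we replace $\K$ by $\K/D$ and each function $h$ by $\x\mapsto h(D\x)/(DM_1)$. \emph{All algorithms and proofs are written in these units, in which $D=M_1=1$.} Theorems~\ref{thm:main} and~\ref{thm:bagel} are stated in the original units, which are recovered by multiplying regret and violation by $DM_1$ and replacing $r$ by $r/D$.

\paragraph{Action-set geometry.}
We need one geometric fact.

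\begin{lemma}\label{lem:margin}
Let $\x\in\K$, $\delta\in(0,1]$ and $\bu=(1-\delta)\x+\delta\bc$. Then $\bu\in\K$ and $\|\bu-\x\|\le\delta$. If the SO rejects $\y$ with unit vector $\bq$, then $\ip{\bq}{\y-\bu}\ge\delta r$.
\end{lemma}
\begin{proof}
Convexity gives $\bu\in\K$, and $\|\bu-\x\|=\delta\|\bc-\x\|\le\delta$. The point $\bu+\delta r\bq=(1-\delta)\x+\delta(\bc+r\bq)$ also lies in $\K$, so $\ip{\bq}{\y-\bu-\delta r\bq}>0$.
\end{proof}

\section{Base Algorithm: Gradient Descent with Cuts}\label{sec:base}

Fix an integer $N\ge1$, and start from $\y_1=\bc$ and $\eta_0=1/\sqrt N$. Step $j$ receives a cost vector $\bp_j$ and a cut, given by a vector $\bq_j$ and a number $v_j$. The update is
\begin{equation}\label{eq:update}
\eta_j=\eta_{j-1}\,e^{-v_j^2/4},
\qquad
\y_{j+1}=\y_j-\eta_j\bp_j-v_j\bq_j .
\end{equation}

To see the purpose of the decay, regard half the squared distance to the comparator as a budget. Each cut spends $v_j^2$ of it. A cost step can add about $\eta_j$ back, so a constant learning rate would allow many cuts. Lowering $\eta_j$ limits this refill. It normally costs regret, but here the same $v_j^2$ pays for it.

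\begin{theorem}\label{thm:base}
Run \eqref{eq:update} for $n$ steps and let $\bu\in\K$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|\bp_j\|\le1$, $\|\bq_j\|\le1$ and $0\le 2v_j\le\ip{\bq_j}{\y_j-\bu}$ for every $j$;
\item $\bp_j=\mathbf 0$ whenever $\y_j\notin\K$, and at most $N$ of the $\bp_j$ are nonzero.
\end{enumerate}
Then
\begin{equation}\label{eq:master}
\sum_{j=1}^n\ip{\bp_j}{\y_j-\bu}+\sqrt N\exp\Bigl(\frac14\sum_{j=1}^n v_j^2\Bigr)\le\frac52\sqrt N .
\end{equation}
In particular, with $L=\log(3+\sqrt N)$,
\begin{equation}\label{eq:two}
\sum_{j=1}^n\ip{\bp_j}{\y_j-\bu}\le\frac32\sqrt N
\qquad\text{and}\qquad
\sum_{j=1}^n v_j^2\le4L .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Expand the square in the potential $(1+\frac12\|\y_j-\bu\|^2)/\eta_{j-1}$ and sum its increments. The constant $1$ leaves behind $1/\eta_n$, which is the exponential term of \eqref{eq:master}. Appendix~\ref{apx:base} gives the complete proof.
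\end{proof}

\section{SLICE for Adversarial COCO with a Separation Oracle}\label{sec:coco}

Split the horizon into $N=\lceil T/K\rceil$ consecutive blocks of $K$ rounds, the last possibly shorter. Each iteration of Algorithm~\ref{alg:slice} makes one SO call and one step of \eqref{eq:update}. A rejected point uses up no round, and its cut is the separating hyperplane. An accepted point is played for one block, and its cut averages the constraints that it violates by more than $\delta$.

\begin{algorithm}[H]
\caption{\SLICE\ (in units where $D=M_1=1$)}\label{alg:slice}
\begin{algorithmic}[1]
\Require Horizon $T$, block size $K\in[T]$, tolerance $\delta\in(0,1]$, center $\bc$, radius $r$
\State $\y\gets\bc$;\quad $\eta\gets\lceil T/K\rceil^{-1/2}$
\While{some block is unplayed}
  \If{the SO rejects $\y$ with unit vector $\bq$}
    \State $\bp\gets\mathbf 0$;\quad $v\gets\delta r/2$
  \Else
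    \State Play $\y$ throughout the next block $\mathcal T$, and let $\mathcal T^+=\{t\in\mathcal T: g_t(\y)>\delta\}$
    \State $\bp\gets\frac1K\sum_{t\in\mathcal T}\nabla f_t(\y)$;\quad
           $\bq\gets\frac1K\sum_{t\in\mathcal T^+}\nabla g_t(\y)$;\quad
           $v\gets\frac1{2K}\sum_{t\in\mathcal T^+}(g_t(\y)-\delta)$
  \EndIf
  \State $\eta\gets\eta\,e^{-v^2/4}$;\quad $\y\gets\y-\eta\bp-v\bq$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:set}--\ref{asm:feas} hold, and let $\delta\in(0,1]$, $K\in[T]$, $N=\lceil T/K\rceil$ and $L=\log(3+\sqrt N)$. Algorithm~\ref{alg:slice} plays only points of $\K$, makes at most $N+16(D/r)^2\delta^{-2}L$ SO calls, and satisfies
\[
\Reg(T)\le DM_1\Bigl(\delta T+\frac{3}{\sqrt2}\sqrt{TK}\Bigr),
\qquad
\CCV(T)\le\Vio(T)\le DM_1\bigl(\delta T+4\sqrt{2TKL}\bigr).
\]
For any $\beta\in[0,1/2]$, the choices $\delta=\Theta(T^{-\beta})$ and $K=\Theta(T^{1-2\beta})$ therefore give
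\[
\Reg(T)=\cO(DM_1T^{1-\beta}),
\qquad
\CCV(T)=\cO\bigl(DM_1T^{1-\beta}\sqrt{\log T}\bigr),
\]
with $\cO((D/r)^2T^{2\beta}\log T)$ SO calls.
\end{theorem}

\begin{proof}[Proof Sketch]
Both kinds of cut are valid for the shrunk comparator of Lemma~\ref{lem:margin}. The first bound in \eqref{eq:two} gives the regret. The second gives the query count when restricted to rejected steps, and the violation when restricted to accepted steps. Appendix~\ref{apx:main} gives the complete proof.
\end{proof}

Each of these bounds is at least as strong as its counterpart in the original theorem, which we now state.

\begin{theorem}[Theorem 2 of \citealp{lu2025bagel}]\label{thm:bagel}
Let Assumptions~\ref{asm:set}--\ref{asm:feas} hold and let $\beta\in[0,1/2]$. Take $\delta=\Theta(T^{-\beta})$ in $(0,1)$ and $T/K$ blocks of size $K=\Theta(T^{1-2\beta})$, and put $S=\delta T+\frac3{\sqrt2}\sqrt{TK}$. Run \BAGEL\ with scaling $\gamma=(DM_1)^{-1}$, Lyapunov function $\Phi(Q)=e^{\lambda Q}-1$ for $\lambda=1/(2S)$, and a constant $\epsilon>0$. Then
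\[
\Reg(T)\le DM_1(S+1)+\frac{KD^2M_1}{2}\sqrt\epsilon,
\qquad
\CCV(T)\le 2DM_1S\cdot\cO(\log T),
\]
and the number of SO calls is $\cO((D/r)^2T^{2\beta}\log T)$. Here $D\sqrt\epsilon$ is treated as a constant inside the logarithms.
\end{theorem}

\begin{proof}[Proof Sketch]
Lemma~\ref{lem:margin} gives one inequality per block, valid for every shrunk point. Shrinking the optimal action yields the regret and the CCV. Shrinking the current iterate yields the query count. Appendix~\ref{apx:bagel} defines \BAGEL\ and gives the complete proof.
\end{proof}

\begin{remark}[The square-root endpoint]
With $K=1$ and $\delta=1/\sqrt T$, \SLICE\ has $\cO(DM_1\sqrt T)$ regret and $\cO(DM_1\sqrt{T\log T})$ CCV. The ratio $D/r$ enters only the number of calls, which is $\cO((D/r)^2T\log T)$.
\end{remark}

\section{Conclusions}

When separating hyperplanes and violated constraints are both treated as cuts, the violation and the query count are controlled by two parts of one sum of squares. Putting that sum in the exponent of the learning rate lets the basic analysis of gradient descent bound it together with the regret. This proves the tradeoff of \citet{lu2025bagel} with a smaller violation.

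\paragraph{Limitations.}
Like \BAGEL, \SLICE\ needs to know $T$, $D$, $M_1$ and an inner ball. We do not treat strongly convex costs, which \citet{lu2025bagel} present as a secondary extension, and we make no claim that the number of SO calls is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:base}}\label{apx:base}

\begin{proof}
Put $E_j=1+\frac12\|\y_j-\bu\|^2$ and $\rho_j=\ip{\bp_j}{\y_j-\bu}$. By (i), $v_j\ip{\bq_j}{\y_j-\bu}\ge2v_j^2$ and $\frac12\|\eta_j\bp_j+v_j\bq_j\|^2\le\eta_j^2\|\bp_j\|^2+v_j^2$. Expanding the square therefore gives
\begin{equation}\label{eq:step}
E_{j+1}\le E_j-v_j^2-\eta_j\rho_j+\eta_j^2\|\bp_j\|^2 .
\end{equation}
If $\y_j\in\K$, then $E_j\le\frac32$ and $|\rho_j|\le1$, so $E_{j+1}\le\frac72$ because $\eta_j\le\eta_0\le1$. If $\y_j\notin\K$, then $\bp_j=\mathbf 0$ and $E_{j+1}\le E_j$. Since $\y_1\in\K$, we have $E_j\le4$ throughout, and hence
\[
E_j-v_j^2\le E_j\bigl(1-v_j^2/4\bigr)\le E_j\,e^{-v_j^2/4}=E_j\,\frac{\eta_j}{\eta_{j-1}} .
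\]
Substitute this in \eqref{eq:step} and divide by $\eta_j$:
\[
\rho_j+\frac{E_{j+1}}{\eta_j}\le\frac{E_j}{\eta_{j-1}}+\eta_0\|\bp_j\|^2 .
\]
Sum over $j$, using $E_{n+1}\ge1$, $E_1\le\frac32$ and $\sum_j\|\bp_j\|^2\le N$:
\[
\sum_{j=1}^n\rho_j+\frac1{\eta_n}\le\frac{3}{2\eta_0}+N\eta_0=\frac52\sqrt N .
\]
This is \eqref{eq:master}. The exponential in \eqref{eq:master} is at least $1$, which gives the first bound in \eqref{eq:two}. By (ii), $\sum_j\rho_j\ge-N$, so the exponential is at most $\frac52+\sqrt N$, which gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{proof}
Consider the first $n$ iterations. Let $\x^\star\in\K$ satisfy all the constraints revealed in them, and put $\bu=(1-\delta)\x^\star+\delta\bc$. Since $\|\bu-\x^\star\|\le\delta$, the revealed functions satisfy
\[
f_t(\bu)\le f_t(\x^\star)+\delta
\qquad\text{and}\qquad
g_t(\bu)\le\delta .
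\]
At a rejected step, $\ip{\bq_j}{\y_j-\bu}\ge\delta r=2v_j$ by Lemma~\ref{lem:margin}. At an accepted step, convexity gives
\[
\ip{\bq_j}{\y_j-\bu}\ge\frac1K\sum_{t\in\mathcal T^+}\bigl(g_t(\y_j)-g_t(\bu)\bigr)\ge2v_j .
\]
The other hypotheses of Theorem~\ref{thm:base} hold by construction, so \eqref{eq:two} applies.

\emph{SO calls.} Each rejection contributes $(\delta r)^2/4$ to $\sum_jv_j^2\le4L$, and at most $N$ calls are accepted. Thus $n\le N+16L/(\delta r)^2$. In particular the loop terminates. From now on let $n$ be its length, and let $\x^\star$ be the best action in $\K^\star$. Note that $K\sqrt N\le\sqrt{2TK}$, because $N\le2T/K$.

\emph{Regret.} By convexity and the first bound in \eqref{eq:two},
\[
\Reg(T)\le\delta T+\sum_{t=1}^T\bigl(f_t(\x_t)-f_t(\bu)\bigr)
\le\delta T+K\sum_{j=1}^n\ip{\bp_j}{\y_j-\bu}
\le\delta T+\frac3{\sqrt2}\sqrt{TK}.
\]

\emph{Violation.} By $(a)^+\le\delta+(a-\delta)^+$, the Cauchy--Schwarz inequality over the $N$ accepted steps, and the second bound in \eqref{eq:two},
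\[
\Vio(T)\le\delta T+2K\sum_{j\text{ accepted}}v_j\le\delta T+2K\sqrt{4NL}\le\delta T+4\sqrt{2TKL}.
\]
Undoing the normalization gives the stated bounds. The rates follow from $\sqrt{TK}=\Theta(T^{1-\beta})$, $N=\Theta(T^{2\beta})$ and $r\le D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bagel}}\label{apx:bagel}

We first write \BAGEL\ in normalized units.\footnote{The statement in \citet{lu2025bagel} prints $\gamma=(M_1R)^{-1}$, and their pseudocode has a cost weight $V$. As in their proof, we take $R=D$ and $V=1$.} Let $N=T/K$, and let $A_0=D\sqrt\epsilon$ with $D$ the original diameter. The algorithm plays a point $\z_m\in\K$ throughout the $m$th block $\mathcal T_m$, with $\z_1$ arbitrary, and computes
\begin{gather*}
Q_t=\sum_{s\le t}(g_s(\x_s))^+,\qquad w_t=\lambda e^{\lambda Q_t},\qquad \hat f_t=f_t+w_t\,(g_t)^+,\\
\bh_m=\frac1K\sum_{t\in\mathcal T_m}\nabla\hat f_t(\z_m),\qquad A_m=\sqrt{A_{m-1}^2+\|\bh_m\|^2}.
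\end{gather*}
It then lets $\y$ be the projection of $\z_m-\bh_m/A_m$ onto the unit ball around $\bc$. While the SO rejects $\y$ with unit vector $\bq$, it replaces $\y$ by $\y-\delta r\bq$. The accepted point is $\z_{m+1}$. Let $n_m$ be the number of these rejections.

The regret and violation step below condenses the argument of \citet{sinha2024optimal} and \citet{lu2025bagel}, and \eqref{eq:block} is the estimate of \citet{garber2022new}.

\begin{proof}
Let $\bu=(1-\delta)\x+\delta\bc$ for any $\x\in\K$. The ball contains $\bu$, so projecting onto it does not increase the distance to $\bu$. By Lemma~\ref{lem:margin}, each rejection lowers $\|\y-\bu\|^2$ by $2\delta r\ip{\bq}{\y-\bu}-(\delta r)^2\ge(\delta r)^2$. Hence $n_m$ is finite and
\begin{equation}\label{eq:block}
\|\z_{m+1}-\bu\|^2+n_m(\delta r)^2\le\|\z_m-\bu-\bh_m/A_m\|^2 .
\end{equation}

\emph{Regret and violation.} Take $\x=\x^\star$, the best action in $\K^\star$, and put $d_m=\|\z_m-\bu\|^2\le1$. Since $\|\bh_m\|^2=A_m^2-A_{m-1}^2\le2A_m(A_m-A_{m-1})$, expanding \eqref{eq:block} gives
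\[
2\ip{\bh_m}{\z_m-\bu}\le A_m(d_m-d_{m+1})+\frac{\|\bh_m\|^2}{A_m}
\le A_{m-1}d_m-A_md_{m+1}+3(A_m-A_{m-1}).
\]
The right side sums to at most $A_0+3(A_N-A_0)$. As $w_t\le w_T$, every $\hat f_t$ is $(1+w_T)$-Lipschitz and $\|\bh_m\|\le1+w_T$, so $A_N-A_0\le(1+w_T)\sqrt N$. Therefore
\[
\sum_{t=1}^T\bigl(\hat f_t(\x_t)-\hat f_t(\x^\star)\bigr)
\le(1+w_T)\delta T+K\sum_{m=1}^N\ip{\bh_m}{\z_m-\bu}
\le(1+w_T)S+\frac{KA_0}2 .
\]
The left side equals $\Reg(T)+\sum_tw_t(Q_t-Q_{t-1})$, which is at least $\Reg(T)+e^{\lambda Q_T}-1$ by convexity of the exponential. Since $w_TS=\frac12e^{\lambda Q_T}$,
\[
\Reg(T)+\tfrac12e^{\lambda Q_T}\le S+1+\tfrac12KA_0 .
\]
This gives the regret bound. With $\Reg(T)\ge-T$ it also gives $e^{\lambda Q_T}=\cO(T)$, so $\Vio(T)=Q_T\le2S\cdot\cO(\log T)$. It follows that $w_T=\cO(T)$, and hence $\log(A_N/A_0)=\cO(\log T)$.

\emph{SO calls.} Now take $\x=\z_m$ in \eqref{eq:block}. Then $\|\z_m-\bu\|\le\delta$, so
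\[
n_m(\delta r)^2\le2\delta^2+\frac{2\|\bh_m\|^2}{A_m^2}
=2\delta^2+2\Bigl(1-\frac{A_{m-1}^2}{A_m^2}\Bigr)
\le2\delta^2+4\log\frac{A_m}{A_{m-1}} .
\]
The total number of calls is thus
\[
\sum_{m=1}^N(1+n_m)\le N+\frac{2N}{r^2}+\frac{4\log(A_N/A_0)}{(\delta r)^2}=\cO\bigl(r^{-2}T^{2\beta}\log T\bigr).
\]
Undoing the normalization completes the proof.
\end{proof}

\end{document}
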